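# Interleaving the presence-only EM algorithm with boosting can take doubly exponential time

Claude

*Autonomous unpublished manuscript*

SUMMARY:

Ward et al. (2009) fit a presence-absence model to presence-only data by the EM algorithm, and propose to accelerate it for boosted trees by imputing again after every few trees. We examine how badly this can fail. We consider least-squares stumps with gradient or safeguarded Newton leaf values, and a bounded number of stumps between expectation steps. The prevalence is known and the data have their exact expected frequencies. We construct data sets of $n$ records on which the true logit is a sum of two stumps, yet the procedure wrongly predicts near-certain presence in a fixed region until at least $\exp\exp\{n/(C\log^2 n)\}$ trees have been fitted. On a population with countably many binary covariates it never recovers, and its presence-absence deviance diverges. For bounded additive logits with two values, doubly exponentially many trees in a power of $n$ always suffice. Finally, capping the imputed probabilities at a valid upper bound below one restores a polynomial rate that does not depend on the number of covariates.

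KEY WORDS: Boosted trees; EM algorithm; Lower bound; Presence-only data; Rate of convergence

## 1. Introduction

Species distributions must often be estimated from a sample of recorded presences and a background sample of sites whose status is unknown. When the prevalence is known, Ward et al. (2009) treat the background responses as missing and apply the EM algorithm. Boosted trees (Friedman, 2001) are an attractive model for the maximization step, but refitting an ensemble at every iteration is costly. Their Section 3.1 therefore recommends growing a single ensemble and updating the imputed responses as it grows.

There are good reasons to expect this to work. The observed likelihood still increases from one expectation step to the next. In a correctly specified model without sampling error, the truth is the only stationary point, by a monotonicity argument familiar from single-neuron models (Yehudai and Shamir, 2020). For convex losses, boosting converges at a rate governed by the size of the coefficients of the target (Zhang and Yu, 2005).

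These facts do not add up to a guarantee. The presence-only loss is not convex, and its level sets can be unbounded, so the usual theory for generalized EM (Wu, 1983) does not apply. Later work has analyzed penalized linear models (Song and Raskutti, 2020), or has replaced the likelihood by an unbiased risk estimate (du Plessis, Niu and Sugiyama, 2015; Zhao et al., 2022). We know of no earlier bound on the number of trees that the interleaved procedure needs.

The closest negative results have other causes. The lower bounds for AdaBoost of Mukherjee, Rudin and Schapire (2013) use targets that require very large coefficients. The examples of Long and Servedio (2010) use convex losses that do not model the label noise. Du et al. (2017) delay gradient descent for an exponential time with a chain of saddle points, and a weak saddle can similarly delay EM for Gaussian mixtures (arXiv:2612.34252). We borrow from Du et al. the idea of chaining delays. In our example, however, the loss is the correct likelihood, the target is two stumps with bounded coefficients, and the delay is doubly exponential.

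Section 2 defines the procedure and gives the example, and Section 3 proves the lower bound. Section 4 gives a doubly exponential upper bound for two-valued additive logits, and Section 5 gives a remedy.

## 2. The interleaved procedure and a landscape that defeats it

Let $\eta^*$ be the true logit, $p^*=\sigma(\eta^*)$ the probability of presence and $\pi\in(0,1)$ the prevalence, where $\sigma$ is the logistic function. Let $h\in(0,1)$ be the fraction of records that are observed presences, and put
$$\bar s=h+(1-h)\pi,\qquad c=h/\bar s .$$
For a fit $\eta$ we write $p=\sigma(\eta)$, $f=\eta-\log(1-c)$ and $s=\sigma(f)$. Thus $f$ is the logit after the case-control adjustment.

Let $\mu$ be the distribution of the covariates over all records. By Proposition 2 of Ward et al. (2009), a record at $\mathbf x$ is an observed presence with probability $cs^*(\mathbf x)$. We assume throughout that the data have exactly these frequencies. Conversely, any $\mu$ and $s^*$ with $\int s^*d\mu=\bar s$ arise from a landscape of prevalence $\pi$, namely $d\mathbb P=(1-cs^*)\,d\mu/(1-h)$.

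We measure the error of a fit by
$$K(f)=\int\Big\{s^*\log\frac{s^*}{s}+(1-s^*)\log\frac{1-s^*}{1-s}\Big\}d\mu ,$$
which is half the excess presence-absence deviance per record.

### 2.1 *The procedure*

The initial fit is $p\equiv\pi$, that is, $s\equiv\bar s$. The expectation step gives response 1 to each observed presence and response $p$ to each background record. The mean response at $\mathbf x$ is then $Y=cs^*+(1-cs^*)p$. Since $1-p=(1-s)/(1-cs)$,
$$Y-s=c(1-p)(s^*-s). \tag{1}$$

A *round* is an expectation step followed by between 1 and $m$ boosting steps with $Y$ held fixed. After $t$ trees the residual is $r_t=Y-s_t$. For a set $A$ write
$$R_t(A)=\int_A r_t\,d\mu,\qquad \bar r_t(A)=R_t(A)/\mu(A).$$
A boosting step chooses a stump that best fits $r_t$ by least squares, breaking ties arbitrarily. On each of its two leaves $A$ it adds a constant $\gamma_A$ to $f_t$. We allow any leaf values with the following properties, where $0<\kappa_0\le\kappa_1<\infty$ are fixed.

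(L1) $\gamma_A=\kappa\,\bar r_t(A)$ for some $\kappa\in[\kappa_0,\kappa_1]$, which may vary with $A$ and $t$.

(L2) The total residual on $A$ after the step lies between $R_t(A)/10$ and $R_t(A)$.

Two rules of this kind are of particular interest.

- *Gradient boosting* uses $\gamma_A=\nu\bar r_t(A)$ with $0<\nu\le1$.
- *Safeguarded Newton boosting* divides $\nu\bar r_t(A)$ by the leaf mean of $\max\{s(1-s),\epsilon\}$, and truncates the result to $[-1,1]$. Here $0<\nu\le1/2$ and $\epsilon>0$ is arbitrary. Friedman, Hastie and Tibshirani (2000) recommend similar safeguards.

Both satisfy (L1). They satisfy (L2) because $|\sigma(f+\gamma)-\sigma(f)|\le1.8|\gamma|s(1-s)$ for $|\gamma|\le1$.

We call $\pi,h,m,\kappa_0,\kappa_1$ the *settings*. Unless stated otherwise, $C$ denotes a positive constant that depends only on the settings and may change from line to line. The symbols $O$ and $\asymp$ hide such constants.

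**PROPOSITION 1:** *Fix any settings. There are constants $C$ and $t_0$ such that, for every $d\in\{2,3,\dots,\infty\}$, there is a landscape with at most $3d+C$ binary covariates and a region $W$ with $\mathbb P(W)\ge1/C$ for which the following hold.*

*(a) The true logit is linear in two of the covariates and takes two values, neither depending on $d$. On $W$ we have $p^*<\pi$. The EM algorithm with exact maximization over sums of stumps converges geometrically, at a rate independent of $d$.*

*(b) Every run of the interleaved procedure satisfies*
$$\eta_t\ge\tfrac14\log t\ \text{ on }W,\qquad K(f_t)\ge\frac{\log t}{C},\qquad\text{for all } t_0\le t\le\exp(1.4^{\,d}).$$
*For $d=\infty$ this holds for all $t\ge t_0$.*

*(c) If $d$ is finite and $\pi,h$ are rational, a data set of $n\le Cd\log^2d$ records has exactly the required frequencies.*

### 2.2 *The landscape*

Let $\ell$ be a large integer, depending only on the settings, and put
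$$L=2^\ell,\qquad w=(L\ell)^{-2},\qquad \phi=(L\ell^2)^{-2},\qquad \ell_k=\ell+k .$$
Let $\mu_k/\phi$ be the smallest integer power of 2 that is at least $1/(\ell_k\log^2\ell_k)$. The landscape consists of the following cells.

| Cells | $\mu$-mass of each |
|---|---|
| seeds $B_1,\dots,B_{2L}$ | $w$ |
| targets $T,T'$ | $\phi$ |
| group $k$: $U_k,S_k,S_k'$, for $1\le k\le d$ | $\mu_k$ |
| anchors $O,O'$ | half of what remains |

The covariates are the indicators of the sets
$$
\begin{gathered}
O',\qquad \Gamma=O'\cup\bigcup_iB_i,\qquad W=T\cup T',\\
I_i=B_i\cup W\cup\bigcup_{k\ge1}U_k\quad(i\le L),\qquad I_i=B_i\cup W\cup\bigcup_{k\ge2}U_k\quad(i>L),\\
X_k=S_k\cup T\cup\bigcup_{j\ge k+2}U_j,\qquad X_k'=S_k'\cup T',\qquad Z_k=U_k\cup S_k\cup S_k' .
\end{gathered}
$$
We name each stump after its set.

Fix a rational $\Delta>0$ so small that the logits of $\bar s\pm\Delta$ exist and differ by at most $1/2$. Let $s^*=\bar s-2Lw\Delta$ off the seeds, and let it be larger by $\Delta$ on the seeds. Then $\int s^*d\mu=\bar s$ and
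$$f^*=\text{constant}+\beta_0(1_\Gamma-1_{O'}),\qquad 4\Delta\le\beta_0\le\tfrac12 .$$

Informally, the procedure behaves as follows. It first fits the seeds with the stumps $I_i$, which raises $W$ and every $U_k$ far above the truth. The factor $1-p$ in (1) then makes these errors almost invisible. Eventually it lowers $U_1$ with $Z_1$, and repairs the damage to $S_1,S_1'$ with $X_1,X_1'$. The repair raises $W,U_3,U_4,\dots$ further. The same happens for $U_2$, and so on. The errors grow roughly like the Fibonacci numbers
$$N_1=L,\qquad N_{k+1}=2L+\sum_{j<k}N_j,\qquad \tfrac32\le N_{k+1}/N_k\le2, \tag{2}$$
and each takes a time exponential in its size to remove.

## 3. Details and development of the example

We call $\zeta=f-f^*$ the *height* of the fit, and write
$$\zeta=\alpha-\beta1_\Gamma+\beta'1_{O'}+\theta1_W+\sum_ib_i1_{I_i}+\sum_k\big(a_k1_{X_k}+a_k'1_{X_k'}-u_k1_{Z_k}\big).$$
Initially $\beta=\beta'=\beta_0$, $\alpha=O(Lw)$, and the other coefficients are zero. A step changes only $\alpha$ and the coefficient of the chosen stump. The latter changes, up to sign, by the difference of the two leaf values.

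In this section $o(\cdot)$ refers to $\ell\to\infty$, uniformly in $d$, $k$, $t$ and the run. The masses $\mu_k$ are non-increasing and satisfy
$$\mu_k\ge\phi/\ell_k^2,\qquad \sum_k\mu_k=o(\phi),\qquad k\mu_k=o(\phi).$$

### 3.1 *A single round*

The excess observed negative log-likelihood is $E=\int\psi(\zeta)\,d\mu$, where
$$\psi(0)=0,\qquad \psi'(\zeta)=c(1-p)(s-s^*).$$
We suppress the dependence of $\psi$ on $f^*$. At the start of a round, $r=-\psi'(\zeta)$. The following facts are immediate from the formula, uniformly for $f^*$ in a fixed compact set.

- On bounded sets of $\zeta$, we have $|\psi'|\asymp|\zeta|$ and $\psi\asymp\zeta^2$.
- For $\zeta\le-1$, we have $|\psi'|\asymp1$.
- The limit $\psi(\infty)$ is finite. As $\zeta\to\infty$, both $\psi'(\zeta)$ and $\psi(\infty)-\psi(\zeta)$ are asymptotic to the same positive multiple of $e^{-\zeta}$.

In particular, $(\psi')^2\le C\psi$.

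Let $g_t=\sup_A|R_t(A)|/\sqrt{\mu(A)}$, over the leaves of all stumps, and let $\bar r_t$ be the overall mean residual. By Cauchy–Schwarz, $g_t\le\|r_t\|_{L^2(\mu)}$. Least squares maximizes the *score*
$$q_t(A)=\sqrt{\frac{\mu(A)}{1-\mu(A)}}\;\big|\bar r_t(A)-\bar r_t\big|,$$
because $R_t(A)^2/\mu(A)+R_t(A^c)^2/\mu(A^c)=\bar r_t^2+q_t(A)^2$. This identity also gives
$$|\bar r_t|\le\sqrt2\,g_t,\qquad g_t^2\le\bar r_t^2+\sup_Aq_t(A)^2. \tag{3}$$
We write $g$ for $g_t$ at the start of a round. A superscript $+$ denotes a value at the end of the round.

**PROPOSITION 2:** *On any landscape, each step of a round has $g_t\asymp g$ and $|\gamma_A|\le C\min\{1,g/\sqrt{\mu(A)}\}$.*

*Let $\mathcal D$ be a set on which $|Y-s|\le\vartheta$ throughout the round. Let $\delta_t$ be the decrease at step $t$ of $\int_{\mathcal D^c}\{\log(1+e^f)-Yf\}\,d\mu$. Then $\int_{\mathcal D^c}\psi\,d\mu$ falls by at least $\sum_t\delta_t$ over the round, and each chosen leaf contributes to $\delta_t$ at least*
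$$\max\Big\{\frac{\gamma_AR_t(A)}{10},\ \gamma_AR_t(A)-\frac{\gamma_A^2\,\mu(A\setminus\mathcal D)}8\Big\}-|\gamma_A|\,\vartheta\,\mu(A\cap\mathcal D). \tag{4}$$
*In particular, $E-E^+\ge g^2/C$.*

*Proof.* By (L1), a step changes $s$ by at most $Cg_t$ in $L^2(\mu)$, so $g_{t+1}\le Cg_t$ within a round. One chosen leaf has $|R_t(A)|/\sqrt{\mu(A)}\ge g_t/\sqrt2$, so (L2) gives $g_{t+1}\ge g_t/15$. The bound on $\gamma_A$ follows from (L1) and $|r_t|\le1$.

At each point the imputed mean $Y$ is a non-decreasing function of $f$, and $\psi'=s-Y$. Holding $Y$ fixed can therefore only understate the decrease in $\psi$.

By convexity, the contribution of a leaf is at least $\gamma_A$ times its total residual off $\mathcal D$ after the step. With (L2), this gives the first bound in (4). The second follows from Taylor's theorem and $\sigma'\le1/4$. Taking $\mathcal D$ empty gives the last claim. ∎

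### 3.2 *Dormant cells*

We will divide the run into phases $k=0,1,\dots$, up to $d$, each consisting of whole rounds. In phase $k$, the cells of
$$\mathcal D_k=W\cup\bigcup_{j>k}U_j$$
are *dormant*, and the stumps $X_j,X_j',Z_j$ with $j>k$ are *late*. Put $E_k=\int_{\mathcal D_k^c}\psi\,d\mu$.

As long as no late stump has been used, the cells $S_j,S_j'$ with $j>k$ have the same fit and residual as $O$. We then count them as part of $O$ where convenient.

If every dormant height is at least $H_0$ at the start of a round, we may take $\vartheta=\min(1,Ce^{-H_0})$ in Proposition 2. This is because both $1-Y$ and $1-s_t$ are at most $Ce^{-H_0}$ on $\mathcal D_k$. Call the round *quiet* if $\vartheta\le g/\ell$.

**PROPOSITION 3:** *Suppose that no late stump has been used and that the next round is quiet. Then a best stump exists at each of its steps, has positive score, and is not late. Each step has $\delta_t\ge g^2/C$ and changes $\theta$ by at most $Cg$.*

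*Proof.* The leaf $\Gamma^c$ consists of $O$, the sets $Z_1,\dots,Z_k$ and $\mathcal D_k$. Since $\sum_{j\le k}\sqrt{\mu_j}\le\sqrt k$,
$$|r_t(O)|\le C\sqrt{k+1}\,(g+\vartheta). \tag{5}$$
This bound does not use quietness. In a quiet round it shows that each late $X_j$ or $X_j'$ has mean residual $o(g)$. The scores are therefore

- $\sqrt\phi\,\{|\bar r_t|+o(g)\}$ for a late $X_j$ or $X_j'$;
- at most $C\sqrt{(k+1)\mu_{k+1}}\,g=o(\sqrt\phi\,g)$ for a late $Z_j$;
- $\sqrt{2\phi}\,\{|\bar r_t|+o(g)\}$ for $W$.

If $|\bar r_t|\ge g_t/2$, then $W$ beats every late stump. Otherwise (3) provides a stump of score at least $g_t/2$, which beats them. Only finitely many stumps are not late, so a best one exists.

The last term of (4) is $O(g\vartheta)=o(g^2)$, which gives $\delta_t\ge g^2/C$. Both leaf values of $W$ are $O(g)$. ∎

The next proposition shows that, although the coefficients grow exponentially with $k$, the conditioning of the problem deteriorates only polynomially.

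**PROPOSITION 4:** *Let $k\ge1$, and suppose that no late stump has been used. At the start of a round, each cell in groups $1,\dots,k$ has*
$$|R|\le C\ell_k^2\sqrt\phi\,(g+\vartheta).$$
*If also $|\zeta|\le C$ off $\mathcal D_k$, then $\sqrt{E_k}\le C\ell_k^4\sqrt L\,(g+\vartheta)$.*

*Proof.* Put $\hat g=\sqrt\phi\,(g+\vartheta)$. Let $P_j=\sum_{i=j}^kR(U_i)$ for $1\le j\le k$, and let $P_j=0$ for all other $j$, including $j=0$.

Expanding $R(Z_j)-R(X_j)-R(X_j')$ gives
$$P_j-P_{j+1}-P_{j+2}=O(\hat g),\qquad 1\le j\le k.$$
Next expand $\sum_iR(I_i)-R(\Gamma)+R(O')$. Since $\sqrt w=\ell\sqrt\phi$ and $1/L=\ell^2\sqrt\phi$, this gives
$$P_0-P_1-P_2=O(\ell^2\hat g).$$
Now
$$\sum_{j=1}^kP_j(P_{j-1}-P_j-P_{j+1})=-\sum_{j=1}^kP_j^2,$$
because the cross terms cancel. By Cauchy–Schwarz, $|P_j|\le C(\ell^2+\sqrt k)\hat g\le C\ell_k^2\hat g$.

The same bound follows for $R(U_j)=P_j-P_{j+1}$. It follows for $R(S_j)$, $R(S_j')$ and $R(B_i)$ from the leaves $X_j$, $X_j'$ and $I_i$.

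For bounded heights, $E_k\le C\sum R^2/\mu$, summed over the non-dormant cells. Using (5) for $O$, we obtain $E_k\le C(k+L\ell_k^4+k\ell_k^6)(g+\vartheta)^2$. ∎

### 3.3 *The phases*

Put $D_0=\beta_0L/2$. For $k\ge1$, let $D_k$ be the height of $U_k$ when phase $k$ begins.

**PROPOSITION 5:** *For large $\ell$, every run begins with consecutive phases, one for each integer $0\le k\le d$, with the following properties.*

*(a) Phase $k$ uses no late stump, contains at most $e^{3D_k}$ trees, and ends with $E_k\le e^{-2.5D_k}$.*

*(b) If $k<d$, then $1.4D_k\le D_{k+1}\le2.1D_k$, and the phase ends with $|\theta|\le D_{k+1}/100$.*

*(c) If $k\ge1$, the phase contains at least $e^{D_k/3}$ trees, and every dormant height is at least $1.4D_k$ at the start of each of its rounds.*

*Proof.* We use induction on $k$, and induction on rounds within each phase.

**Phase 0.** This phase lasts until a round would start with $E_0\le e^{-2.5D_0}$. Initially $E_0\le CLw$.

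Suppose that the earlier rounds used no late stump, decreased $E_0$, changed $\theta$ by at most $Cg$ each, and had $\sum g=O(1/\ell)$. Then $\alpha$, $\beta-\beta_0$, $\beta'-\beta_0$ and $\theta$ are $o(1)$. The current round has $g\le C(\sqrt{E_0}+\sqrt\phi)=o(1)$.

We first check that every seed has kept $|\zeta|\le1$. If this holds at an expectation step, then (1) gives $|\operatorname{logit}Y-f^*|\le\omega$ on the seed, for a constant $\omega\in[1/2,1)$. The mean residual on $I_i$ is always $r(B_i)+o(1)$. By (L2), an upward step on $I_i$ therefore ends with $\zeta(B_i)\le\omega+o(1)$, and a downward step ends with $\zeta(B_i)\ge-\omega-o(1)$. All other steps together move $B_i$ by $o(1)$, since their leaves containing $B_i$ have mass at least $1/3$. The initial height is $-\beta_0+o(1)$, so the claim follows.

The leaves $I_i$, $O'$ and $\Gamma^c$ now give
$$E_0\le CL\,(g+\sqrt\phi\,\vartheta)^2. \tag{6}$$
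There are two cases.

*Some seed has $|\zeta|>\beta_0/4$.* Its residual exceeds $1/C$ in absolute value. This persists through the round, with a larger $C$, by (L2) and because other steps move the seed by $o(1)$. So $g\ge\sqrt w/C$, and its stump has score at least $\sqrt w/C$ at each step. The stump $W$ and the late stumps have scores $O(\sqrt\phi)=o(\sqrt w)$ and are not chosen. The last term of (4) is $O(g\phi/\sqrt w)=o(g^2)$.

*Every seed has $|\zeta|\le\beta_0/4$.* Then $b_i=\zeta(B_i)-\alpha+\beta\ge0.74\beta_0$, so every dormant height is at least $1.4D_0$. Since $E_0>e^{-2.5D_0}$, (6) gives $g\ge e^{-1.3D_0}$. The round is quiet and Proposition 3 applies.

In both cases $E_0-E_0^+\ge g^2/C$ and $E_0\le CLg^2$. Hence
$$g\le C\sqrt L\,\Big(\sqrt{E_0}-\sqrt{E_0^+}\Big),$$
and summing gives $\sum g\le CL\sqrt w=C/\ell$. This closes the induction on rounds. (Bounding a path length in this way is the standard Łojasiewicz argument; see Absil, Mahony and Andrews, 2005.)

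Every round has $g\ge e^{-1.3D_0}$, so the phase ends within $e^{3D_0}$ trees. At its end all seeds have height $o(1)$. Thus $D_1=(1+o(1))\beta_0L=(2+o(1))D_0$, which proves (a) and (b) for $k=0$.

**Phase $k\ge1$: the descent.** Write $D=D_k$. Since $D\ge1.4^kD_0$, both $\ell_k^5\sqrt L$ and $\log(1/\mu_k)$ are $o(D)$. At the start of a round put
$$H=\zeta(U_k),\qquad\lambda=\mu_k\psi'(H),\qquad G=\mu_k\psi(\infty)-E_k ,$$
where $\psi$ is the loss common to the non-seed cells. Equivalently, $G=\mu_k\{\psi(\infty)-\psi(H)\}-E_{k-1}$.

The descent lasts until a round would start with $H\le\ell_k^2$. Up to and including that time, $H\ge\ell_k^2-C$. We claim that each round starting in this period is quiet and starts with every dormant height at least $1.45D$. Assume this for the earlier rounds.

Initially $E_{k-1}\le e^{-2.5D_{k-1}}\le e^{-1.1D}$, so the initial value of $G$ is $G_0=(1+o(1))\mu_k\psi'(D)$. Quiet rounds increase $G$. It follows that
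$$
\begin{gathered}
G\le(1+o(1))\lambda,\qquad E_{k-1}\le C\mu_ke^{-H},\\
0\le\log(G/G_0)\le D-H+o(1).
\end{gathered} \tag{7}
$$

*Step 1: the coefficients travel little further than $U_k$ descends.* Define the *length* of a change in the coefficients by
$$\tfrac12\sum_j\big(|\Delta a_j|+|\Delta a_j'|\big)+2L|\Delta\beta|+|\Delta\theta| ,$$
where $\Delta$ now denotes an increment.

Consider one of the earlier rounds. By (7), $g\le\|r\|_{L^2(\mu)}\le C\sqrt{\mu_k}\,e^{-H/2}$. Every leaf in use has mass at least $\mu_k$, so
$$|\gamma_A|\le Ce^{-H/2}=o(1). \tag{8}$$
Hence $R_t(U_k)=-(1+o(1))\lambda$ throughout the round. We also have
$$R_t(X_k)+R_t(X_k')=R_t(Z_k)-R_t(U_k)+O(\phi\vartheta), \tag{9}$$
and $R_t(Z_k)=o(\sqrt\phi\,g)$. Thus $\lambda\le C\sqrt\phi\,g$, and one of $X_k,X_k'$ has total residual at least $\lambda/2-o(\sqrt\phi\,g)$.

All the sets $X_j,X_j'$ have mass $(1+o(1))\phi$, so their scores equal $|R_t|/\sqrt\phi+o(g)$. If the chosen stump is one of these sets, say $A$, it follows that
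$$|R_t(A)|\ge\lambda/2-o(\sqrt\phi\,g).$$
Apply the second bound in (4) to $A$, noting that $\mu(A\setminus\mathcal D_k)=o(\phi)$, and apply the first bound to $A^c$. This gives $\delta_t\ge\lambda|\gamma_A|/2-o(g^2)$. The length of such a step is at most $|\gamma_A|/2+Cg$.

A step on any other stump has length at most $CLg$, and $\lambda Lg\le CL\sqrt\phi\,g^2=o(g^2)$. Since $\delta_t\ge g^2/C$, every step of either kind has length at most $(1+o(1))\delta_t/\lambda$.

By (7), the length of the round is at most $(1+o(1))(G^+/G-1)$. It is also at most $Cg/\sqrt\phi=o(1)$. These two bounds show that it is at most $(1+o(1))\log(G^+/G)$. Summing over the earlier rounds and using (7) again, we find
$$\text{total length so far}\le D-H+o(D). \tag{10}$$

*Step 2: this leaves almost no room to change $\beta$.* By (7), the anchors, the seeds, the groups $j<k$ and the cells $S_k,S_k'$ all have height $O(e^{-\ell_k^2/2})$. Solving in turn for $\alpha$, the $b_i$ and the coefficients of groups $1,2,\dots$ gives
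$$
\begin{gathered}
a_j,\ a_j',\ u_j=\beta N_j+o(1)\quad(j<k),\\
a_k,\ a_k'=u_k+o(1),\qquad H=\beta N_k-u_k+o(1).
\end{gathered} \tag{11}
$$
The error in group $j$ is $O(L2^je^{-\ell_k^2/2})$, so even the sum of all these errors is $o(1)$.

Let $\beta^\circ$ and $\theta^\circ$ be the values at the start of the phase. At that time $u_k=0$, so $D=\beta^\circ N_k+o(1)$. By (2) and (11),
$$
\begin{aligned}
\text{total length so far}&\ge|u_k|+N_{k+1}|\beta-\beta^\circ|+|\theta-\theta^\circ|-o(1),\\
D-H&\le|u_k|+N_k|\beta-\beta^\circ|+o(1).
\end{aligned}
$$
Since $N_{k+1}\ge\frac32N_k$, comparison with (10) gives
$$N_k|\beta-\beta^\circ|+|\theta-\theta^\circ|=o(D). \tag{12}$$
Thus $\beta N_k=(1+o(1))D$, and $u_k=\beta N_k-H+o(1)\ge-o(D)$.

Up to $o(1)$, the dormant heights are

- $\beta N_{k+1}$ on $U_{k+1}$;
- $\beta N_{k+1}+u_k$ on the later $U_j$;
- $\beta N_{k+1}+u_k+\theta$ on $W$.

All are at least $1.45D$, and the first is at most $(2+o(1))D$.

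At the start of the current round, (9) gives $\lambda\le C(g+\vartheta)$. Since $\lambda\ge\mu_ke^{-D}/C$ and $\vartheta\le Ce^{-1.45D}$, we get $g\ge\lambda/C\ge e^{-1.1D}$. The round is quiet, which proves the claim.

Each round lowers $E_k$ by at least $e^{-2.2D}/C$, so the descent ends. By (8), it takes at least $e^{D/3}$ trees for $H$ to fall even from $D$ to $D-1$.

**Phase $k\ge1$: settling.** The first round after the descent is quiet and has $g\ge\mu_ke^{-\ell_k^2}/C$. After it, $G\ge e^{-3\ell_k^2}$. The phase then continues until a round would start with $E_k\le e^{-2.5D}$.

Consider one of these further rounds. Suppose that the earlier ones were quiet and that every dormant height is still at least $1.4D$. Since $G>0$, we have $E_k\le C\mu_k$. So the anchors and seeds have height $o(1)$, and the cells in groups $1,\dots,k$ have height at least $-C$.

If one of the latter cells has height $\zeta>1$, then $E_k\ge\mu_k\psi(\zeta)$, and Proposition 4 gives
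$$G\le\mu_k\{\psi(\infty)-\psi(\zeta)\}\le C\mu_k\psi'(\zeta)\le C\ell_k^2\sqrt\phi\,(g+\vartheta).$$
Otherwise Proposition 4 gives $\sqrt{E_k}\le C\ell_k^4\sqrt L\,(g+\vartheta)$. Either inequality forces $g\ge e^{-1.3D}$. The round is therefore quiet, and $\vartheta$ may be dropped from both inequalities.

We now have $g^2\le C(G^+-G)\le C\phi$. In the two cases respectively, this yields
$$g\le C\ell_k^2\sqrt\phi\,\log\frac{G^+}{G}\qquad\text{or}\qquad g\le C\ell_k^4\sqrt L\,\Big(\sqrt{E_k}-\sqrt{E_k^+}\Big).$$
Summing, and including the first round after the descent, we obtain $\sum g\le C\ell_k^4\sqrt{L\phi}$. Every height, and $\theta$, therefore moves by at most
$$C\sum g/\sqrt{\mu_k}\le C\ell_k^5\sqrt L=o(D).$$
The dormant heights stay above $1.4D$, which closes the induction on rounds and proves (b) and (c). Every round of the phase lowers $E_k$ by at least $e^{-2.6D}/C$, which proves (a). ∎

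### 3.4 *Proof of Proposition 1*

Fix $\ell$ large enough for Proposition 5. Constants may now depend on $\ell$. We have $s^*<\bar s$ on $W$, so $p^*<\pi$ there and $\mathbb P(W)\ge2\phi$.

(a) Suppose that $s$ is constant on the seeds and constant off them, as it is initially. Then the same holds for $Y$, so $\operatorname{logit}Y$ is a sum of two stumps and exact maximization returns $s^+=Y$. By (1),
$$s^+-s^*=\{1-c(1-p)\}(s-s^*).$$
Thus $p$ stays between $\pi$ and $p^*$, and the convergence is geometric.

(b) Take $t_0>e^{3D_0}$. If $t$ lies in phase $k\ge1$, then $t\le\sum_{j\le k}e^{3D_j}\le e^{4D_k}$. On $W$ we then have $\eta_t\ge1.4D_k-O(1)\ge D_k\ge\frac14\log t$, where the $O(1)$ term does not depend on $\ell$. For finite $d$, phase $d$ alone contains at least $e^{D_d/3}\ge\exp(1.4^{\,d})$ trees. The bound on $K$ follows because its integrand is non-negative and at least $(1-s^*)f-\log2$.

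(c) All masses are integer multiples of $\mu_d/2$. The two values of $cs^*$ are rational and do not depend on $d$. So $n$ may be taken to be a fixed multiple of $1/\mu_d=O(d\log^2d)$. ∎

### 3.5 *Deeper trees*

Part (b) also holds for exact least-squares trees of any fixed maximal depth $J$, with either leaf rule of Section 2.1. We use the standard parity encoding. Replace each covariate by $J$ bits that are uniform given that their parity equals the covariate, independently across covariates. The true logit is now a sum of two trees of depth $J$.

A leaf carries no information about the cell unless it reads all $J$ bits of one covariate. If it does, its distribution over cells is that of the corresponding stump leaf. The best score is positive at every step considered above. The best tree is therefore a complete parity tree for a best stump, and the fits follow a run of the stump procedure.

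## 4. An upper bound on the number of trees

The example has an additive logit with two values. Within that class, no example can add a third exponential.

**PROPOSITION 6:** *Consider $n$ records with binary covariates and exact frequencies. Suppose that $\eta^*$ is a sum of stumps and takes at most two values on the data, both in $[-M,M]$. Then, for $0<\varepsilon<1$, every run has $|\eta_t-\eta^*|\le\varepsilon$ at every record whenever*
$$t\ge\exp\{\exp(Cn^4)\}\log(2/\varepsilon).$$
*Here $C$ depends only on $M$ and the settings.*

*Proof.* At the start of a round put $\rho=\max|r|$ and $Q=\max|\zeta|$. We may assume $\rho>0$. The symbols $\Lambda,\Lambda_1,\Lambda_2$ denote quantities of the form $\exp(Cn^2)$.

We first bound $g$ below, in the manner of Hoffman (1952). Let $\mathbf x_0$ attain $\rho$. Consider linear combinations $\xi$ of leaf indicators such that $\xi\operatorname{sign}\zeta\ge0$ at every record and $\xi\operatorname{sign}\zeta=1$ at $\mathbf x_0$. A multiple of $\zeta$ qualifies. There are at most $n$ constraints, all with coefficients $0,\pm1$. By Cramer's rule, a basic feasible solution has coefficients of total absolute value at most $n\cdot n!$. Since $r$ and $\zeta$ have opposite signs,
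$$\rho/n\le-\int r\xi\,d\mu\le n\cdot n!\,g .$$
Hence $E-E^+\ge\rho^2/\Lambda$. A round moves $Q$ by at most
$$C\rho\le\min\{C,\ \Lambda(E-E^+)/\rho\}. \tag{13}$$

Call $\int_S\psi(\infty)\,d\mu$ a *level*, for any set $S$ of cells. Because $f^*$ has at most two values, there are at most $(n+1)^2$ levels. If $\rho$ is below a small constant, every cell has either $|\zeta|\le C\rho$, or else $\zeta\ge1$ and $\psi(\infty)-\psi(\zeta)\le C\rho$. Taking $S$ to be the cells of the second kind, we see that $E$ minus the level of $S$ lies in $[-C\rho,C\rho^2]$.

Let $E_{\rm lo}\le E<E_{\rm hi}$ be the neighboring levels, with $E_{\rm hi}=\infty$ above the top level. Since $E\le C$, every round is of one of two types:
$$\text{(i)}\ \ C\rho\ge\sqrt{E-E_{\rm lo}},\qquad\qquad\text{(ii)}\ \ C\rho\ge\max(E_{\rm hi}-E,\ e^{-Q}).$$

Consider the rounds that begin and end between the same two levels, and let $Q_0$ be the value of $Q$ on entry. By (13), those of type (i) move $Q$ by at most $\Lambda_1$ in total. Put $Q_1=Q_0+\Lambda_1+1$. While $Q\le Q_1$, a round of type (ii) moves $Q$ by at most $\Lambda_2e^{Q_1}(E-E^+)$. So $Q\le Q_1$ for as long as $E_{\rm hi}-E\le e^{-Q_1}/\Lambda_2$.

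After this threshold is passed, (13) bounds each move of type (ii) by
$$\Lambda\log\frac{E_{\rm hi}-E^+}{E_{\rm hi}-E},$$
and these moves total at most $\Lambda Q_1$. The rounds that cross the threshold or a level add at most $C$ each. Thus $Q+1$ grows by at most a factor $\Lambda$ per level, and $Q\le\exp(Cn^4)$ at all times.

Finally, $E\le Ce^{2Q}\rho^2$, so each round multiplies $E$ by at most $1-e^{-2Q}/\Lambda$. The conclusion holds once $E\le\varepsilon^2/(Cn)$. ∎

## 5. Capping the imputed probabilities

The delay arises because a confident false prediction is confirmed by its own imputation. A small change to the expectation step prevents this.

**PROPOSITION 7:** *Consider any landscape on which a best stump exists at each step. Suppose that $p^*\le\bar p<1$, and that $\eta^*-\operatorname{logit}\pi$ is a linear combination of leaf indicators with coefficients of total absolute value at most $V_0$. Impute $\min(p,\bar p)$ in place of $p$. Then after $j$ rounds*
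$$K(f)\le Cj^{-b},$$
*where $C$ and $b>0$ depend only on the settings, $\bar p$ and $V_0$. The same bound holds for boosting on the true presences and absences.*

*Proof.* Put $\tau=c(1-\bar p)$. At the start of a round, $r$ equals $s^*-s$ times a factor in $[\tau,1]$. For $p\le\bar p$ this is (1). For $p>\bar p$ the mean response $Y$ stops changing, so $r$ and $s^*-s$ decrease by equal amounts from their non-positive values at $\bar p$. With the true presences and absences, the factor is 1.

Redefine $\psi$ by $\psi'=-r$ and $\psi(0)=0$. Then $\tau K\le E\le K$. The mean response is still non-decreasing in $f$, so the proof of Proposition 2 gives $E^+\le E-g^2/C$.

The rest follows the argument of DeVore and Temlyakov (1996) for the pure greedy algorithm. Write $f^*-f=\sum_Av_A1_A$. Then $\sum_A|v_A|\sqrt{\mu(A)}\le V$, where $V$ starts at $V_0$ and is updated by $V^+=V+Cg$. By convexity of $K$,
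$$gV\ge\int r(f^*-f)\,d\mu\ge\tau\int(s^*-s)(f^*-f)\,d\mu\ge\tau K\ge\tau E .$$
Hence $E^+\le E\{1-a(V^+-V)/V\}$ for a constant $a\in(0,1]$, and so $EV^a$ is non-increasing. Initially $E\le K\le\log2$, which gives $V\le CE^{-1/a}$. Therefore
$$E^+\le E-E^{2+2/a}/C,$$
and the result follows with $b=a/(a+2)$. ∎

On the landscapes of Proposition 1, both $\bar p$ and $V_0$ can be chosen independently of $d$. The number of trees that the capped procedure needs for a given accuracy is therefore bounded in $d$.

## 6. Conclusions

The guarantees for boosting with a convex loss do not extend to presence-only boosting with interleaved expectation steps. Even with known prevalence, exact frequencies and a target of two stumps, the number of trees needed can be doubly exponential in the size of the data. At the population level the procedure can fail altogether. The observed likelihood gives no warning, since it improves in every round while the presence-absence deviance grows.

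These are worst-case results. The constants are large and the region $W$ is small, so the example does not conflict with the gains that Ward et al. (2009) report in practice. The proof does not cover subsampling, deeper trees grown one split at a time, or Newton leaf values with no floor on the weights.

When an upper bound below one on the probability of presence is available, capping the imputed values at that bound adds almost no computation and removes the obstruction.
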